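\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lreg}{\lambda_{\mathrm{reg}}}

\title{A Short Proof for Private Estimation of a Single Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asi, Duchi, and Talwar showed that one coefficient of a generalized linear model can be released privately with error on the scale of its local sensitivity. We derive their guarantee from a single differential inequality for the inverse Hessian, along the segment joining two neighboring samples. The resulting mechanism draws two Laplace variables. The argument also removes the condition number and a dimension factor from the sample size requirement: for covariates in a cube and constant curvature, the dependence on dimension falls from $d^{3/2}$ to $d$.
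\end{abstract}

\section{Introduction}

A regression with many covariates is often run for the sake of one coefficient. A private version of that coefficient should carry noise no larger than the effect a single observation can have on it. This effect depends on the sample, so the noise level can itself reveal the data. The main task is therefore to show that the noise level changes slowly.

We use the setting of Asi, Duchi, and Talwar~\cite{ADT}. Observations are pairs $(x,y)\in\X\times\mathcal Y$, where $\X\subset\R^d$ has Euclidean radius $r=\sup_{x\in\X}\|x\|_2\in(0,\infty)$. Write $P[f]=\int f\,dP$. For a finitely supported distribution $P$, a loss $h$ convex in its first argument, and $\lreg\ge0$, let
\begin{gather*}
\theta(P)=\operatorname*{argmin}_{\theta\in\R^d}\Big\{P[h(X^T\theta,Y)]+\frac{\lreg}{2}\|\theta-\theta_0\|_2^2\Big\},\\
H(P)=P[h''(X^T\theta(P),Y)XX^T]+\lreg I .
\end{gather*}
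Call $P$ \emph{regular} if a minimizer with positive definite Hessian exists; it is then the only minimizer. Let $\lambda(P)$ be the smallest eigenvalue of $H(P)$ for regular $P$, and $0$ otherwise. Thus $\lambda(P)$ includes the regularization. Given the empirical distribution $P_n$ of $n$ observations and a unit vector $u$, the target is $u^T\theta(P_n)$.

Write $V\preceq_{\eps,\delta}V'$ if $\P(V\in A)\le e^\eps\P(V'\in A)+\delta$ for every measurable $A$. Samples $P_n,P_n'$ are \emph{neighbors} if replacing one observation turns one into the other. A mechanism is $(\eps,\delta)$-differentially private~\cite{DMNS,DKMMN} if its outputs on any two neighbors satisfy $T\preceq_{\eps,\delta}T'$. Throughout, $\eps>0$ and $\delta,\gamma\in(0,1)$.

When $|h'|\le L$, replacing an observation moves the target, to first order, by at most
\[
\Delta(P,u)=\frac{2L}{n}\sup_{x\in\X}|u^TH(P)^{-1}x| .
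\]
The main theorem of~\cite[Sec.~3.3]{ADT} attains error on this scale. Its proof estimates both extreme eigenvalues of the Hessian by inverting nonlinear recursions. It then compares $\Delta(P_n,u)$ with $\Delta(P_n',u)$ through rank-one updates and semidefinite programming duality, with separate arguments for $\ell_2$- and $\ell_p$-balls. We replace these steps by one calculation.

The plan of testing the curvature and then adding noise on the scale $\Delta$ is that of~\cite{ADT}, and our privacy tools are standard. Testing before release is due to Dwork and Lei~\cite{DL}. We use it in essentially the form of Redberg, Zhu, and Wang~\cite{RZW}, who also privately bound the local strong convexity of self-concordant generalized linear models. Laplace noise with a slowly varying scale comes from Nissim, Raskhodnikova, and Smith~\cite{NRS}. Differentiating an estimator along a mixture is the influence function calculus of Hampel~\cite{Hampel}, which Chaudhuri and Hsu~\cite{CH} and Avella-Medina~\cite{AM} connect to private M-estimation; the latter assumes a curvature bound over all admissible samples. Brown et al.~\cite{ISSP} avoid condition numbers in private least squares by controlling leverage scores. Brown, Linder, Majid, and Singhal~\cite{BLMS} estimate a single parameter by subsampling, with guarantees for the population parameter under distributional assumptions. Our contribution is the directional inequality~\eqref{eq:key} below and its use.

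\subsection{The idea of the proof and the main results}

Slide from $P_n$ to a neighbor along a straight line. Then $u^TH^{-1}x$ has derivative $-u^TH^{-1}\dot HH^{-1}x$. If we remember only semidefinite bounds on $\dot H$, estimating this nonsymmetric form costs a condition number. But $\dot H$ is a combination of matrices $x_ix_i^T$ with $x_i\in\X$. Every term of the derivative therefore contains a factor $u^TH^{-1}x_i$, which is exactly what $\Delta$ bounds. Cauchy--Schwarz handles the remaining factors and gives
\[
\Big|\frac{d}{dt}\log\Delta\Big|\lesssim\frac{r^2}{n\lambda}.
\]
The same inequality, maximized over all directions, shows that $n\lambda/r^2$ has bounded global sensitivity. So we can test $\lambda$ by adding noise to it directly.

Theorem~\ref{thm:main} gives the resulting guarantee. Corollary~\ref{cor:adt} deduces the privacy and accuracy conclusions of the main theorem of~\cite{ADT}, under its hypotheses. Our mechanism is a simplification of theirs, and the proof is complete by the end of Section~\ref{sec:stability}. The appendix applies the same inequality to the full parameter vector and to their original Gaussian procedure, with two adjustments to that procedure explained there.

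\section{Preliminaries: losses and privacy tools}

\subsection{The loss class}

We assume that each $h(\cdot,y)$ is convex and twice differentiable, and that for some $L,\alpha>0$,
\begin{equation}\label{eq:loss}
|h'(s,y)|\le L,\qquad h''(s+w,y)\le e^{\alpha|w|}h''(s,y)\qquad\text{for all }s,w,y.
\end{equation}
Thus $h''(\cdot,y)$ either vanishes identically or has an $\alpha$-Lipschitz logarithm, a form of Bach's condition~\cite{Bach}. Logistic regression and the smooth robust regression of~\cite{ADT} have $L=\alpha=1$.

The hypotheses of~\cite{ADT} imply~\eqref{eq:loss}. They bound $h'$ and require, for some $\rho\in(0,1)$,
\begin{equation}\label{eq:qsc}
\begin{gathered}
{[1-\varphi(|w|)]_+}\,h''(s,y)\le h''(s+w,y)\le(1+\varphi(|w|))\,h''(s,y),\\
\varphi(w)\le\alpha w\quad\text{for }0\le w\le(1-\rho)/\alpha .
\end{gathered}
\end{equation}
Splitting $w$ into $m$ small equal steps gives the factor $(1+\alpha|w|/m)^m\le e^{\alpha|w|}$. Their theorem treats these loss parameters as numerical constants.

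One consequence of~\eqref{eq:loss} will simplify our constants. Both $L-h'(s,y)$ and $L+h'(s,y)$ are at least $\int_0^\infty e^{-\alpha w}h''(s,y)\,dw$, as we see by integrating $h''$ to the right and to the left of $s$. Hence
\begin{equation}\label{eq:pointwise}
h''+\alpha|h'|\le\alpha L .
\end{equation}

\subsection{Laplace noise and testing before release}

If $V,V'$ have densities $f,f'$ and $\log(f/f')(V)\le\eps$ with probability at least $1-\delta$, then $V\preceq_{\eps,\delta}V'$. A standard Laplace variable $W$ has density $\frac12e^{-|w|}$, so $\P(|W|>w)=e^{-w}$ for $w\ge0$. Adding $W/\eps$ to a statistic of global sensitivity one is $(\eps,0)$-private.

\begin{lemma}[cf.~\cite{NRS}]\label{lem:laplace}
Let $b,b'>0$ with $\max\{b/b',b'/b\}\le1+\eta$. Then $\mu+bW\preceq_{\eps',\delta}\mu'+b'W$ for $\eps'=|\mu-\mu'|/b'+\eta\log(e/\delta)$.
\end{lemma}
\begin{proof}
The log density ratio at $\mu+bW$ is
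\[
\log\frac{b'}{b}+\frac{|\mu-\mu'+bW|}{b'}-|W|\le\eta+\frac{|\mu-\mu'|}{b'}+\eta|W|,
\]
and $|W|\le\log(1/\delta)$ with probability $1-\delta$.
\end{proof}

Now let $T=V$ if a random bit $B$ equals $1$, and $T=\perp$ otherwise, where $V$ is independent of the randomness of the test $B$. Define $T'$ from $B',V'$ in the same way.

\begin{lemma}[cf.~\cite{DL,RZW}]\label{lem:test}
Let $E$ be an event determined by the randomness of the test. Suppose that $q_i:=\P(B=i,E)\le e^{\eps_1}\P(B'=i)$ for $i=0,1$. If $q_1\le\delta_2$ or $V\preceq_{\eps_2,\delta_2}V'$, then $T\preceq_{\eps_1+\eps_2,\,\delta_2+\P(E^c)}T'$.
\end{lemma}
\begin{proof}
We have $\P(T\in A)\le\P(E^c)+q_0\mathbf 1\{\perp\in A\}+q_1\P(V\in A)$. In either case the last term is at most $e^{\eps_2}q_1\P(V'\in A)+\delta_2$. Now use the bounds on $q_0,q_1$.
\end{proof}

\section{Releasing an individual parameter}

We measure curvature in units of $a=2\alpha Lr^2/n$, setting
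\[
N(P)=\frac{\lambda(P)}{a}=\frac{n\lambda(P)}{2\alpha Lr^2}.
\]
The following proposition contains all we need to know about the estimator. Section~\ref{sec:stability} proves it.

\begin{proposition}\label{prop:stable}
Assume~\eqref{eq:loss}, and let $P_n,P_n'$ be neighbors. Then $|N(P_n)-N(P_n')|\le1$. If $N=N(P_n)>1$, then $P_n'$ is regular, and for every $u$ the quantities $\Delta=\Delta(P_n,u)$ and $\Delta'=\Delta(P_n',u)$ satisfy
\[
\max\big\{\Delta,\ \Delta',\ |u^T(\theta(P_n)-\theta(P_n'))|\big\}\le\frac{N}{N-1}\min\{\Delta,\Delta'\}.
\]
\end{proposition}

\subsection{The mechanism and its guarantee}

\begin{algorithm}[Releasing $u^T\theta(P_n)$]\label{alg:main}
Set $k=\eps^{-1}\log(e/\delta)$, and draw independent standard Laplace variables $W_1,W_2$.
\begin{enumerate}[i.]
\item If $N(P_n)+W_1/\eps<2k+2$, return $T=\perp$.
\item Otherwise return $T=u^T\theta(P_n)+\Delta(P_n,u)\,W_2/\eps$ (or $T=0$ if $P_n$ is not regular).
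\end{enumerate}
\end{algorithm}

Beyond fitting the model, this takes one eigenvalue, one linear solve, and one evaluation of $v\mapsto\sup_{x\in\X}|v^Tx|$, which is a dual norm when $\X$ is a norm ball.

\begin{theorem}\label{thm:main}
Under~\eqref{eq:loss}, Algorithm~\ref{alg:main} is $(3\eps,\delta)$-differentially private. If $N(P_n)\ge3k+2$, then for every $\beta\in(0,1)$, with probability at least $1-\delta/2-\beta$, we have $T\ne\perp$ and
\[
|T-u^T\theta(P_n)|\le\frac{\Delta(P_n,u)}{\eps}\log\frac1\beta .
\]
\end{theorem}
\begin{proof}
Fix neighbors $P_n,P_n'$ and let $N=N(P_n)$. By Proposition~\ref{prop:stable} the test is $(\eps,0)$-private. We apply Lemma~\ref{lem:test} with $E$ the sure event, $\eps_1=\eps$, and $(\eps_2,\delta_2)=(2\eps,\delta)$.

If $N<k+2$, the test passes with probability at most $\P(W_1>\eps k)\le\delta/2$, which is the first case of the lemma. If $N\ge k+2$, put $\eta=1/(N-1)\le1/(k+1)$. When $\Delta=0$, the proposition shows that step~ii returns the same constant on both samples. When $\Delta>0$, it shows that the two noise scales are within a factor $1+\eta$ and the two centers are within $(1+\eta)\Delta'$. Lemma~\ref{lem:laplace} then applies with
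\[
\eps'\le(1+\eta)\eps+\eta k\eps\le2\eps .
\]
This is the second case, and privacy follows.

If $N\ge3k+2$, the test fails with probability at most $\P(W_1<-\eps k)\le\delta/2$. Finally, $|W_2|\le\log(1/\beta)$ with probability $1-\beta$.
\end{proof}

\subsection{The guarantee of Asi, Duchi, and Talwar, and the role of dimension}

Let $\kappa$ be the condition number of $H(P_n)$, and let $d_p=d^{1-2/p}$, where $p\in[2,\infty]$. In~\cite{ADT}, $p$ indexes the norm ball containing the covariates.

\begin{corollary}\label{cor:adt}
Assume~\eqref{eq:loss} and let $C=L\max\{14\alpha,3\}$. There is a $(3\eps,(1+e^\eps+e^{2\eps})\delta)$-differentially private mechanism $T$ with the following property. If
\begin{equation}\label{eq:adt-condition}
C\,\kappa\frac{\sqrt{d_p}\,r^2}{n\lambda(P_n)}\le\frac{\eps}{\log(1/\delta)},
\end{equation}
then with probability at least $1-\delta-\gamma$,
\begin{equation}\label{eq:adt-error}
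|T-u^T\theta(P_n)|\le\frac{C}{n\eps}\sup_{x\in\X}|u^TH(P_n)^{-1}x|\sqrt{\log\frac1\delta\,\log\frac1\gamma}.
\end{equation}
The same holds with $\kappa\sqrt{d_p}$ deleted from~\eqref{eq:adt-condition}. Whenever $(1+e^\eps+e^{2\eps})\delta<1$, the mechanism is Algorithm~\ref{alg:main}.
\end{corollary}
\begin{proof}
If $(1+e^\eps+e^{2\eps})\delta\ge1$, the privacy requirement is empty and we may return the target itself. Otherwise $\delta<1/3$ and $2\eps<\log(1/\delta)$, so $3k+2\le7\eps^{-1}\log(1/\delta)$. Condition~\eqref{eq:adt-condition}, even without the factor $\kappa\sqrt{d_p}\ge1$, then gives $N(P_n)\ge3k+2$. We may assume $\gamma+\delta<1$. Apply Theorem~\ref{thm:main} with $\beta=\gamma+\delta/2$, and note that
\[
\log\frac1\beta\le\min\Big\{\log\frac2\delta,\log\frac1\gamma\Big\}\le\sqrt{2\log\frac1\delta\,\log\frac1\gamma}.\qedhere
\]
\end{proof}

For $\X=[-1,1]^d$ and $\lambda(P_n)\asymp1$, condition~\eqref{eq:adt-condition} asks for $n\gtrsim\kappa d^{3/2}\eps^{-1}\log(1/\delta)$, and~\cite{ADT} asks whether this growth with $d$ is necessary. It is not: $n\gtrsim d\,\eps^{-1}\log(1/\delta)$ suffices. At a fixed confidence level, the error in Theorem~\ref{thm:main} also has no factor $\sqrt{\log(1/\delta)}$.

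\section{Stability of the curvature and the sensitivity}\label{sec:stability}

We now prove Proposition~\ref{prop:stable}. Suppose first that $N=N(P_n)>1$.

\paragraph{The path.}
Let $Q=P_n'-P_n$, so that $|Q|$ has mass at most $2/n$, and let $\nu_t=P_n+tQ$ for $t\in[0,1]$. The gradient of the objective for $\nu_t$ is $C^1$ in $(t,\theta)$. By the implicit function theorem and convexity, the $t$ for which $\nu_t$ is regular form a relatively open set, on which $\theta(\nu_t)$ is $C^1$. Let $\mathcal I$ be its component containing $0$. On $\mathcal I$, write $H_t,\lambda_t,N_t$ for the quantities attached to $\nu_t$, let $\dot\theta=\frac{d}{dt}\theta(\nu_t)$, and evaluate $h',h''$ at $(X^T\theta(\nu_t),Y)$.

By~\eqref{eq:loss}, each of the finitely many weights $h''$ is locally Lipschitz in $t$, with $|\partial_th''|\le\alpha h''|X^T\dot\theta|$ almost everywhere. So $H_t$ and $H_t^{-1}$ are locally Lipschitz. Differentiating the first-order condition and the Hessian gives, almost everywhere,
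\[
H_t\dot\theta=-Q[h'X],\qquad \dot H_t=Q[h''XX^T]+\nu_t[(\partial_th'')XX^T].
\]

\paragraph{The differential inequality.}
Fix any $u\in\R^d$ and any $x$ with $\|x\|_2\le r$, and put $v=H_t^{-1}x$. Let $\|w\|_H^2=w^TH_tw$, which is at least $\nu_t[h''(X^Tw)^2]$. We have $\|v\|_H\le r/\sqrt{\lambda_t}$ and $\|\dot\theta\|_H\le|Q|[|h'|]\,r/\sqrt{\lambda_t}$. By Cauchy--Schwarz,
\[
\nu_t\big[h''\,|X^T\dot\theta|\,|X^Tv|\big]\le\|\dot\theta\|_H\|v\|_H\le\frac{r^2}{\lambda_t}|Q|[|h'|].
\]
Also $|X^Tv|\le r^2/\lambda_t$. Writing $D_t(u)=\sup_{x'\in\X}|u^TH_t^{-1}x'|$ and bounding each factor $|u^TH_t^{-1}X|$ by $D_t(u)$, we obtain
\begin{align}
\Big|\frac{d}{dt}u^TH_t^{-1}x\Big|=|u^TH_t^{-1}\dot H_tv|
&\le D_t(u)\Big(|Q|\big[h''|X^Tv|\big]+\alpha\,\nu_t\big[h''|X^T\dot\theta||X^Tv|\big]\Big)\notag\\
&\le D_t(u)\,\frac{r^2}{\lambda_t}\,|Q|\big[h''+\alpha|h'|\big]\le\frac{D_t(u)}{N_t},\label{eq:key}
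\end{align}
where the last step is~\eqref{eq:pointwise}.

Let $\mathbb B$ be the Euclidean unit ball. For a bounded set $\mathcal U$ and a set $\mathcal V$ with $\X\subset\mathcal V\subset r\mathbb B$, define the locally Lipschitz function $S_t=\sup_{u\in\mathcal U,\,x\in\mathcal V}|u^TH_t^{-1}x|$. Integrating~\eqref{eq:key} and taking suprema gives $|S_{t_2}-S_{t_1}|\le\int_{t_1}^{t_2}S_t/N_t\,dt$ for $t_1\le t_2$. Therefore
\begin{equation}\label{eq:sup}
|\dot S_t|\le S_t/N_t\qquad\text{for almost every }t\in\mathcal I.
\end{equation}
We use this twice.

\paragraph{The curvature.}
Take $\mathcal U=\mathbb B$ and $\mathcal V=r\mathbb B$. Then $S_t=r/\lambda_t$ is a constant multiple of $1/N_t$, and~\eqref{eq:sup} reads $|\dot N_t|\le1$. Thus $N_t\ge N-t\ge N-1>0$ on $\mathcal I$, so $\lambda_t$ is bounded away from zero and $\dot\theta$ is bounded. As $t\uparrow t^*=\sup\mathcal I$, the minimizers converge, and their limit is a stationary point for $\nu_{t^*}$ with positive definite Hessian. Hence $t^*\in\mathcal I$, and openness forces $\mathcal I=[0,1]$.

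It follows that $P_n'$ is regular and $|N(P_n)-N(P_n')|\le1$. This inequality holds for all neighbors: if only $N(P_n')$ exceeds $1$, exchange the samples, and if neither does, both values lie in $[0,1]$.

\paragraph{The sensitivity.}
Take $\mathcal U=\{u\}$ and $\mathcal V=\X$, so that $S_t$ is a constant multiple of $\Delta(\nu_t,u)$. Since $\int_0^1dt/N_t\le\log\frac{N}{N-1}$, Gr\"onwall's inequality applied to~\eqref{eq:sup} from either endpoint gives
\[
\Delta(\nu_t,u)\le\frac{N}{N-1}\min\{\Delta,\Delta'\}\qquad\text{for all }t\in[0,1].
\]
The cases $t=0,1$ bound $\Delta$ and $\Delta'$. Lastly, $|u^T\dot\theta|=|Q[h'\,u^TH_t^{-1}X]|\le\Delta(\nu_t,u)$, and integrating over $[0,1]$ bounds the change in the target. \qed

\section{Discussion}

The proof uses the linear structure of the model to write every change of the Hessian in terms of vectors of $\X$, the set that also defines the sensitivity. For this reason the largest eigenvalue and the shape of $\X$ never enter. We have not shown that our sample size requirement is optimal. It contains the product of $r^2/\lambda$ and $\eps^{-1}\log(1/\delta)$, and it would be interesting to know when error of order $\Delta/\eps$ is attainable with fewer observations.

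\appendix
\section{Further consequences with Gaussian noise}

Theorem~\ref{thm:main} and Corollary~\ref{cor:adt} do not depend on this appendix. Let $\Phi$ be the standard normal distribution function, and recall that $2\Phi(-w)\le e^{-w^2/2}$ for $w\ge0$. As in~\cite{ADT}, let $\sigma>0$ be the least number with
\[
\Phi(-\sigma\eps-\tfrac1{2\sigma})+\Phi(-\sigma\eps+\tfrac1{2\sigma})\le\delta .
\]
Substitution shows that $\sigma\le2\eps^{-1}\sqrt{\log(1/\delta)}$ when $\eps\le2\log(1/\delta)$. For two Gaussians with covariance $\sigma^2b^2I$ and means at most $b$ apart, the log density ratio exceeds $\eps$ with probability at most $\Phi(-\sigma\eps+\frac1{2\sigma})\le\delta$.

For unit $u$ we have $\Delta(P_n,u)\le2Lr/(n\lambda(P_n))=1/(\alpha rN)$, where $N=N(P_n)$. So when $N>1$, Proposition~\ref{prop:stable} gives
\begin{equation}\label{eq:vector}
\|\theta(P_n)-\theta(P_n')\|_2\le\frac{1}{\alpha r(N-1)} .
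\end{equation}

\subsection{The full parameter vector}

Let $\widehat N=N(P_n)+W_1/\eps-k$. Return $\perp$ if $\widehat N\le1$. Otherwise return $\widehat\theta=\theta(P_n)+\sigma Z/(\alpha r(\widehat N-1))$ with $Z\sim\mathsf N(0,I_d)$, or $0$ if $P_n$ is not regular.

The variable $\widehat N$ is $(\eps,0)$-private, and $\widehat N\le N$ with probability at least $1-\delta$. By~\eqref{eq:vector}, the joint log likelihood ratio is then at most $2\eps$ with probability at least $1-2\delta$. So the mechanism is $(2\eps,2\delta)$-private. If $N\ge4k+2$, then $\widehat N-1\ge N/2$ with probability at least $1-\delta$. By Gaussian concentration, with probability at least $1-\delta-\gamma$,
\[
\|\widehat\theta-\theta(P_n)\|_2\le\frac{4Lr\sigma}{n\lambda(P_n)}\Big(\sqrt d+\sqrt{2\log(1/\gamma)}\Big).
\]
For $\delta<1/2$ and $\eps\le2\log(1/\delta)$, this is the guarantee of the theorem in~\cite[Sec.~3.1]{ADT}.

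\subsection{The original procedure for a linear functional}

Assume~\eqref{eq:qsc} with $\varphi$ nondecreasing, and let $G=\|h''\|_\infty r^2>0$; by~\eqref{eq:pointwise}, $G/n\le a/2$. As in the ratio bounds of~\cite{ADT}, take $\X$ to be an $\ell_p$-ball and the gradient set to be $L\X$. Then $\X\supset(r/\sqrt{d_p})\mathbb B$, so
\begin{equation}\label{eq:lower}
\Delta(P_n,u)\ge\frac{2Lr}{n\sqrt{d_p}\,\lambda_{\max}(H(P_n))}.
\end{equation}
Let $m_-(P_n)$ and $m_+(P_n)$ be the extreme eigenvalues of $H(P_n)-\lreg I$, or $0$ and $G$ if $P_n$ is not regular. For $\lambda\ge4a$ put
\[
g(\lambda)=\frac{1-\sqrt{1-4a/\lambda}}{2},\qquad s(\lambda)=\frac{g(\lambda)}{1-g(\lambda)},\qquad\psi(\lambda)=\varphi\big(g(\lambda)/\alpha\big),
\]
and put $\psi(\lambda)=\infty$ for $\lambda<4a$. These functions are nonincreasing. From $g(1-g)=a/\lambda$ and $g\le\frac12$ we get
\begin{equation}\label{eq:g}
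\frac{1}{\lambda/a-1}\le g(\lambda)\le\frac{2a}{\lambda},\qquad s(\lambda)\le\frac{4a}{\lambda}.
\end{equation}
Call $m\ge0$ \emph{admissible} if $\rho m+\lreg\ge2a/(1-\rho)+G/n$. Let
\[
R_-(m)=\big[m[1-\psi(m+\lreg)]_+-G/n\big]_+
\]
for admissible $m$, and $R_-(m)=0$ otherwise.

The following is Algorithm~5 of~\cite{ADT}, with conventions supplied for rounding, truncation, undefined quantities, and the shift by $\lreg$. We leave two choices free: a budget $\eps_0$ and a correction term $\xi=\xi(\lambda_0,\lambda_1)\ge0$. For an integer $K$, its \emph{noisy version} is $J=\max\{0,\lfloor K+(W-\log\frac1{2\delta})/\eps_0\rfloor\}$, with a fresh Laplace variable $W$.

\begin{algorithm}[Asi, Duchi, and Talwar]\label{alg:adt}\leavevmode
\begin{enumerate}[i.]
\item Let $J_-$ be the noisy version of $K_-=\min\{j\ge0:R_-^j(m_-(P_n))=0\}$. Set $\widehat m_-=\sup\{m\ge0:R_-^{J_-}(m)=0\}$, $\lambda_0=\widehat m_-+\lreg$, and $\lambda_0'=R_-(\widehat m_-)+\lreg$. Return $\perp$ unless $\widehat m_-$ is admissible and $\lambda_0'\ge4a$.
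\item Let $R_+(m)=\min\{m(1+\psi(\lambda_0))+G/n,\,G\}$, and let $J_+$ be the noisy version of $K_+=\min\{j\ge0:R_+^j(m_+(P_n))\ge G\}$. Set $\widehat m_+=\inf\{m\ge0:R_+^{J_+}(m)\ge G\}$ and $\lambda_1=\widehat m_++\lreg$.
\item With $c=\sqrt{d_p}\lambda_1/\lambda_0$, $g=g(\lambda_0)$, $s=s(\lambda_0)$, and $s'=(\lambda_0/\lambda_0')\,s(\lambda_0')$, let
\[
M=\max\Big\{\frac{1+cg/(1+g)}{1-cs-\xi},\ 1+cs+cs'+\xi\Big\}.
\]
Return $\perp$ unless $M^2-1\le2\eps/(1+z^2)$, where $z=\Phi^{-1}(1-\delta/2)$.
\item Return $u^T\theta(P_n)+\sigma\omega(P_n)Z$ (or $0$ if $\lambda(P_n)<4a$), where $Z\sim\mathsf N(0,1)$ and
\[
\omega(P_n)=\Delta(P_n,u)+\frac{2Lr}{n\lambda(P_n)}\,s(\lambda(P_n)).
\]
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:original}
Let $(1+e^\eps+e^{2\eps})\delta<1$ and $\eps/2\le\eps_0\le\eps$. Algorithm~\ref{alg:adt} is $(2\eps_0+2\eps,(2+e^\eps)\delta)$-differentially private. If $\xi\le C_0cs$, then~\eqref{eq:adt-condition} implies~\eqref{eq:adt-error} with probability at least $1-\delta-\gamma$, for some $C=C(\alpha,L,\rho,C_0)$.
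\end{proposition}

With $\eps_0=\eps/2$ and $\xi=0$, the original procedure thus has both guarantees stated in~\cite{ADT}. These two choices differ from the printed ones, for the following reasons.

First, the printed algorithm has $\eps_0=\eps$. Its analysis spends $2\eps$ on the eigenvalues and $2\eps$ on the Gaussian release, which total $4\eps$. We too obtain $4\eps$ for that choice, and do not claim $3\eps$.

Second, for $p=2$ the printed $\xi$ is of order $c\|h''\|_\infty r/n$, which is not scale invariant. Take $\lreg=0$ and multiply $\X$ and all covariates by a large constant. Condition~\eqref{eq:adt-condition} and the law of $c$ are unchanged, but $\xi\to\infty$ whenever $c>0$, and step~iii rejects. The accuracy claim therefore needs a change to this term, and the proposition shows that it can be dropped.

\begin{proof}
Fix neighbors $P_n,P_n'$, and write $\lambda=\lambda(P_n)$ and $m_\pm=m_\pm(P_n)$.

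\emph{The eigenvalue estimates.} Suppose $\lambda\ge4a$. By~\eqref{eq:vector} and~\eqref{eq:g}, every linear predictor $x^T\theta$ moves by at most $g(\lambda)/\alpha$. Replacing an observation at a fixed parameter changes the Hessian by at most $G/n$ in operator norm. Hence~\eqref{eq:qsc} gives $m_-(P_n')\ge R_-(m_-)$ and, if $\lambda_0\le\lambda$, both $m_+(P_n')\le R_+(m_+)$ and $m_+\le R_+(m_+(P_n'))$. The first of these inequalities is trivial when $\lambda<4a$, so it holds for every ordered pair of neighbors.

The maps $R_\pm$ are nondecreasing. So $K_-$ differs by at most one between the samples, and so does $K_+$ for each fixed $\lambda_0\in[4a,\lambda]$. The first hypothesis of Lemma~\ref{lem:test} therefore holds with $E=\{\widehat m_-\le m_-\}$ and $\eps_1=2\eps_0$. Each noisy version satisfies $J<K$ or $J=0$ with probability at least $1-\delta$. By monotonicity, $\P(E^c)\le\delta$ and $\P(\widehat m_+<m_+)\le\delta$.

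\emph{The release.} If no pair with $\widehat m_-\le m_-$ and $\widehat m_+\ge m_+$ passes the tests, then $q_1\le\delta$ in Lemma~\ref{lem:test}. Otherwise fix such a pair. Then $\lambda\ge\lambda_0$, $\lambda(P_n')\ge\lambda_0'\ge4a$, $c\ge1$, and $g\le s\le s'$. Write $\omega,\omega'$ for $\omega(P_n),\omega(P_n')$. By~\eqref{eq:lower}, $2Lr/(n\lambda_0)\le c\Delta$, so Proposition~\ref{prop:stable} and~\eqref{eq:g} yield
\[
\Delta\le\omega\le(1+cs)\Delta,\qquad\frac{\Delta}{1+g}\le\omega'\le(1+g+cs')\Delta .
\]
Since $g(1+s)=s$, we have $(1+g)(1+cs)\le1+2cs$. Thus $\max\{\omega/\omega',\omega'/\omega\}\le M$. The two centers differ by at most $(1+g(\lambda))\Delta\le\omega$, so moving the center costs $(\eps,\delta)$. Changing the scale then has log density ratio
\[
\log\frac{\omega'}{\omega}+\frac{Z^2}{2}\Big(\frac{\omega^2}{\omega'^2}-1\Big)\le\frac{(M^2-1)(1+Z^2)}{2},
\]
which is at most $\eps$ when $|Z|\le z$, so it also costs $(\eps,\delta)$. Together the two changes cost $(2\eps,(1+e^\eps)\delta)$. Lemma~\ref{lem:test} now gives the privacy claim.

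\emph{Accuracy.} Let $\tau=\eps/\log(1/\delta)<\frac12$. Condition~\eqref{eq:adt-condition} says that $\kappa\sqrt{d_p}\,a/\lambda\le c_0\tau$, where $c_0=2\alpha L/C$ is as small as we wish. Let $\ell=\lceil2\eps_0^{-1}\log(1/\delta)\rceil$, so that $(\ell+1)a\le5c_0\lambda$. With probability at least $1-\delta$, both Laplace variables exceed $-\log(1/\delta)$. On this event $J_\pm\ge K_\pm-\ell$, and so $\widehat m_-\ge R_-^\ell(m_-)$ and $\widehat m_+\le R_+^\ell(m_+)$.

For small $c_0$, every $m\ge0$ with $m+\lreg\ge\lambda/2$ is admissible and has $\psi(m+\lreg)\le2a/(m+\lreg)$. Such an $m$ satisfies $R_-(m)\ge m-3a$. Iterating,
\[
\lambda_0\ge\lambda_0'\ge\lambda-3a(\ell+1)\ge\lambda/2,\qquad
\lambda_1\le(1+4a/\lambda)^\ell(\kappa\lambda+\ell a)\le2\kappa\lambda .
\]
So step~i passes, and~\eqref{eq:g} gives $cs\le cs'\le32c_0\tau$. Hence $M^2-1=O((1+C_0)c_0\tau)$. Because $1+z^2\le3\log(1/\delta)$, step~iii passes as well. Finally, \eqref{eq:lower} gives $\omega\le(1+\kappa\sqrt{d_p}\,s(\lambda))\Delta\le2\Delta$, while $\sigma\le2\eps^{-1}\sqrt{\log(1/\delta)}$ and $|Z|\le\sqrt{2\log(1/\gamma)}$ with probability at least $1-\gamma$. This proves~\eqref{eq:adt-error}.
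\end{proof}

\end{document}
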